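# No Nontrivial Approximation for Cost-Sensitive Active Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *active* classifier buys attribute values one at a time before it announces a label. Greiner, Grove and Roth showed that the best such classifier is NP-hard to find exactly, and suggested approximation as a way forward. This paper shows that no nontrivial approximation is possible. Given a circuit that samples instances with $n$ attributes, and any fixed $\eta>0$, it is PSPACE-complete to distinguish two cases: some classifier makes $n^\eta$ tests and is never wrong, or every classifier that makes $(1-\eta)n$ tests has negligible advantage over guessing. The concept is known and all tests have the same price. Moreover, unless NP = RP, no efficient learner can save even one percent of the cost of testing everything, even when a short, fast program needs only $n^{0.01}$ tests. Both results follow from an unconditional theorem that embeds any episodic decision task in a distribution over static instances.

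**Keywords:** active classifiers, hardness of approximation, PAC-learnability, episodic tasks, witness encryption

## 1 Introduction

A diagnostic procedure must choose which tests to order as well as which answer to give. Suppose a clinic offers $n$ equally priced tests whose results together determine the diagnosis. Two procedures require no thought: order every test, or order none and guess. An *active classifier* tries to beat both by letting early results decide which tests come later.

Greiner, Grove and Roth [GGR02] introduced a PAC-style model for learning such classifiers. They proved that the best classifier with a constant number of tests can be learned efficiently, for every concept and every distribution. They also proved that the general problem is NP-hard, even if the optimal classifier averages only slightly more than one test. Those reductions depend on very small differences in cost, and approximation is one of the directions that the authors propose for further positive results.

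To see what approximation might promise, suppose the clinic knows that some procedure reaches the right diagnosis every time with only $n^{0.01}$ tests. It might settle for $\sqrt n$ tests, or for $n/2$. It might even settle for $0.99n$ tests and a diagnosis that is right 51% of the time.

We show that even the last goal is out of reach. This remains so if the learner knows the concept, holds the program that generates the instances, and may write its classifier in any efficient representation. Deciding whether the excellent procedure exists, or whether even the poor one does not, is PSPACE-complete.

The reason is that a static instance can contain an entire interactive environment. Given any episodic task, we generate instances whose label can be found by playing the task and winning. Playing takes a number of tests polynomial in the size of the task and in $\log n$. A classifier that cannot win learns almost nothing about the label, even with unlimited computation and 99% of the attributes. The construction needs neither a cryptographic assumption nor the PCP theorem.

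Section 2 gives the framework, and Section 3 explains the approach and its main obstacle. Section 4 presents the embedding and the main result, Theorem 10. Section 5 draws the consequences for optimizing, learning and representing active classifiers. Section 6 discusses earlier work, and Section 7 concludes. Propositions and corollaries are proved in the text, and theorems in the appendix.

## 2 Framework

An instance is a vector $x\in\{0,1\}^n$ drawn from a distribution $P$, and its label is $\varphi(x)\in\{0,1\}$. Except in Section 5.3, the concept $\varphi$ is the parity of all $n$ attributes. A *sampler* for $P$ is a Boolean circuit that maps uniform random bits to an instance with distribution $P$.

**Definition 1 (Active Classifier)** *An active classifier starts with no attribute values. At each step it uses the values seen so far either to test another attribute or to stop and return a label. It is a $t$-test classifier if it never makes more than $t$ tests. It is perfect if it is correct on every instance in the support of $P$.*

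This is the "empty blocking" model of [GGR02]. Our lower bounds allow the classifier to be randomized and computationally unbounded, unless we say otherwise. A *$t$-program* is a deterministic classifier whose length and total running time are both at most $t$, on a machine with random access to the attributes.

### 2.1 The Cost of a Classifier

Every test costs $1$ and a wrong label costs $2n$. We write $EC_P(\alpha)$ for the expected total cost of the classifier $\alpha$. Testing everything costs $n$, and so does a fair guess. A classifier is therefore useful only if its cost is noticeably below $n$.

**Proposition 2** *If every $(1-\eta)n$-test classifier is correct with probability at most $1/2+\beta$, then every classifier has $EC_P(\alpha)\ge(1-\eta-2\beta)n$.*

**Proof:** Let $\lambda$ be the probability that $\alpha$ exceeds $(1-\eta)n$ tests, and let $e$ be the probability that it stays within this limit and errs. Cutting $\alpha$ off at the limit and guessing gives error $e+\lambda/2$, so $e\ge(1-\lambda)/2-\beta$. Hence
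$$EC_P(\alpha)\ge\lambda(1-\eta)n+2ne\ge(1-\eta-2\beta)n.\qquad ∎$$

### 2.2 Episodic Tasks

**Definition 3 (Episodic Task)** *A task $\Gamma=(r,\ell,V)$ is played for $r$ rounds. In each round the player appends one bit to the history, and then chance appends $\ell$ fair bits. After $H=r(\ell+1)$ bits, the circuit $V:\{0,1\}^H\to\{0,1\}$ says whether the player has won. The size $|\Gamma|$ is $H$ plus the size of $V$. A strategy is perfect if it wins for all values of the chance bits.*

A classifier can return to an earlier point in its investigation and try something else. We therefore need the value of a task to a player who can backtrack.

For each history $\sigma$ at which chance moves, draw an independent fair bit $\rho(\sigma)$. The only *successor* of this history is $\sigma\rho(\sigma)$. A history at which the player moves has the two successors $\sigma0$ and $\sigma1$.

A *$W$-search* is a randomized procedure that visits at most $W$ histories. It starts with the empty history, and every later one must be a successor of a history already visited. It learns $\rho(\sigma)$ only on visiting $\sigma$. We write $\mathrm{val}_W(\Gamma)$ for the largest probability with which a $W$-search visits a winning history.

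## 3 Why Should Approximation Be Hard?

Episodic tasks are hard even for a player who can backtrack. This is a standard consequence of IP = PSPACE.

**Proposition 4** *Given a closed quantified Boolean formula $\Psi$ of length $N$ and integers $W,s$, one can construct in time $\mathrm{poly}(N,\log W,s)$ a task $\Gamma$ with $2^\ell\ge4W$ such that:*

- *if $\Psi$ is true, then $\Gamma$ has a perfect strategy;*
- *if $\Psi$ is false, then $\mathrm{val}_W(\Gamma)\le2^{-s}$.*

*If $\Psi$ is true and has only existential quantifiers, the strategy is a fixed string of moves.*

**Proof:** For existential $\Psi$, let $V$ check that the player's bits form a satisfying assignment.

In general, use Shen's version [She92] of Shamir's protocol [Sha92], which works over any finite field. It has $\mathrm{poly}(N)$ stages. In each, the prover sends a polynomial of degree at most $D=\mathrm{poly}(N)$. The verifier checks it against the current claim and draws a uniform field element, which determines the next claim. The first claim is that $\Psi$ is true, and the last is checked directly. If $\Psi$ is true, the honest prover always passes. If the current claim is false and the polynomial passes the check, at most $D$ field elements make the next claim true.

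Use the field $\mathbb F_{2^\ell}$, where $\ell$ is the least number of the form $2\cdot3^i$ with $2^\ell\ge4WD2^s$. (For such $\ell$, the polynomial $X^\ell+X^{\ell/2}+1$ is irreducible.) The player spells out each polynomial, one bit per round. The chance bits after its last bit are the verifier's field element, and other chance bits are ignored.

If $\Psi$ is false, every winning history passes from a false claim to a true one. It thus has a prefix whose next $\ell$ chance bits fall in a set of at most $D$ values determined by that prefix. When a search first visits the prefix, these bits are uniform and independent of all that it has seen. So $\mathrm{val}_W(\Gamma)\le WD/2^\ell\le 2^{-s}$. ∎

We would like to write such a task into an instance, with the label as the prize. But the task has exponentially many histories, and the instance has only $n$ attributes. A natural remedy is to store a shuffled transition table in which each history is represented by a short fingerprint. Such a table has at most $n$ states. After about $\sqrt n$ tests, a classifier can expect to find two histories with the same state, and can then substitute one for the other.

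With nearly $n$ tests, such collisions cannot be prevented, so we make them harmless. Many histories will share each location. A monotone circuit at that location processes a logarithmic number of them at once without confusing them, and sends them onward independently at random. The independence prevents the classifier from gathering too many histories in one place.

## 4 Embedding an Episodic Task in an Instance

Fix a task $\Gamma$, a power of two $W\ge2$ with $4W\le2^\ell$, and an integer $s\ge1$. Fix also $\eta\le1/2$ with $1/\eta$ an integer, and put $\theta=\eta/4$. The embedding has three stages.

### 4.1 From Tasks to Mazes

**Definition 5 (Maze)** *A maze is a directed acyclic graph with a start vertex. Every other vertex is an OR vertex, or an AND vertex with at least one incoming edge. One OR vertex is the goal. Some OR vertices hold independent hidden fair coins. The edges leaving such a vertex are marked $0$ or $1$, and only those whose mark equals its coin are live. All other edges are live.*

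*An explorer knows the graph and opens available vertices one at a time, seeing the coin of each vertex that it opens. The start is always available. An OR vertex is available once some live edge enters it from an opened vertex. An AND vertex is available once all of its incoming edges are live and come from opened vertices.*

Let $d=\log_2(4W)$ and $L=2\lceil s+\log_2(4WH)\rceil$. Let $p$ be the least prime above $HL^2$. For a history $\sigma$ of length $j\ge1$, define
$$h_a(\sigma)=\sum_{i=1}^j\sigma_i a^{i-1}\quad(a\in\mathbb F_p),\qquad
E(\sigma)=\{(a,h_a(\sigma),i,\sigma_i):a\in\mathbb F_p,\ 1\le i\le j\}.$$
For a set $X$ of histories of length $j$, put $E(X)=\bigcup_{\sigma\in X}E(\sigma)$. Two distinct histories of this length collide under fewer than $H$ of the maps $h_a$. Consequently,
$$|X|\le L\quad\Longrightarrow\quad\text{some }h_a\text{ is injective on }X.\tag{1}$$

The *address* $v(\sigma)\in\{0,1\}^d$ consists of the last $d$ chance bits of $\sigma$, padded on the left with zeros if necessary.

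**Rooms.** There is a room $(j,v)$ for each $1\le j\le H$ and $v\in\{0,1\}^d$. It contains an OR vertex, called an *entry*, for each tuple
$$(a,u,i,z)\in\mathbb F_p\times\mathbb F_p\times\{1,\dots,j\}\times\{0,1\}.$$
Opening the entries $E(\sigma)$ represents arriving with history $\sigma$.

If chance moves after $j$ bits, the room also has a coin vertex for each pair $(a,u)$. This vertex holds the coin $c_{a,u}$ and has incoming edges from $(a,u,1,0)$ and $(a,u,1,1)$. Within the room, successors are defined using
$$\rho(\sigma)=\bigoplus_{a\in\mathbb F_p}c_{a,h_a(\sigma)}.\tag{2}$$

**Filters.** Let $f(\sigma)$ be a predicate computed by a small circuit from $\sigma$ and, if the room has coins, from $\rho(\sigma)$. By De Morgan's laws, a circuit can be rewritten as a monotone circuit in the literals of its inputs. For each pair $(a,u)$, we build such a monotone circuit $C_{a,u}$ for $f$ as follows.

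- The literal "$\sigma_i=z$" is the entry $(a,u,i,z)$.
- The literal "$c_{a',h_{a'}(\sigma)}=z$", needed for (2), is computed as
$$\bigvee_{u'\in\mathbb F_p}\big([h_{a'}(\sigma)=u']\wedge[c_{a',u'}=z]\big).$$
The first bracket is a monotone circuit in the literals of $\sigma$ just specified. The second is an edge marked $z$ from the coin vertex $(a',u')$.
- The result is conjoined with $(a,u,1,0)\vee(a,u,1,1)$, so that it is $0$ when no literal of $\sigma$ is present.

The *filter* for $f$ is
$$F_f=\bigwedge_{a\in\mathbb F_p}\ \bigvee_{u\in\mathbb F_p}C_{a,u}.\tag{3}$$
Its gates are vertices of the room. If two histories collide under $h_a$, their literals mix in one circuit $C_{a,u}$, which may accept wrongly. The outer conjunction removes these mistakes, provided that one $h_a$ has no collision.

**Connections.** The start has edges to the entries $E(0)\cup E(1)$ of room $(1,0^d)$. From a room $(j,v)$ with $j<H$, at most two addresses $v'$ can follow. For each of them, and each entry $e$ of room $(j+1,v')$, room $(j,v)$ contains a filter for the predicate

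> $\sigma$ has a successor $\tau$ with $v(\tau)=v'$ and $e\in E(\tau)$.

An edge leads from the output of this filter to $e$. Each room $(H,v)$ contains a filter for $V$, with an edge to the goal.

**Theorem 6** *For some $K=\mathrm{poly}(|\Gamma|,\log W,s)$, this maze has at most $KW$ vertices and out-degree at most $K$. Moreover:*

*(a) A perfect strategy for $\Gamma$ gives an explorer that always opens the goal within $K$ openings.*

*(b) An explorer limited to $W$ openings opens the goal with probability at most $\mathrm{val}_W(\Gamma)+2^{-s}$.*

### 4.2 From Mazes to Pages

An explorer must obey the rules of the maze, whereas a classifier may look anywhere. We next encode the maze and a label $y$ as $W$ bit strings, called *pages*. A *reader* may adaptively read whole pages of its choice.

Add isolated OR vertices until the maze has exactly $G=2(K+1)W/\theta$ vertices. Let
$$\kappa=\left\lceil(2/\theta)(2\ln G+s)\right\rceil .$$
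The encoding is generated in five steps.

1. Draw the coins. Draw independent uniform permutations $\pi_1,\dots,\pi_\kappa$ of the vertex set $\{0,\dots,G-1\}$. The *key* of a vertex $g$ is $(\pi_1(g),\dots,\pi_\kappa(g))$, written in binary.
2. Give each edge a *token*. An edge into an OR vertex gets that vertex's key. The edges into an AND vertex get uniform strings, subject to their XOR being its key.
3. Form the *record* of each vertex. It lists the tokens of the live outgoing edges, the coin if there is one, and $y$ if the vertex is the goal. All records have the same fixed layout, with zeros in unused slots.
4. Split the record of $g$ into $\kappa$ uniform *shares* whose XOR is the record. Store share $t$ in *cell* $(t,\pi_t(g))$.
5. Put cell $(t,u)$ on page $u\bmod W$. Also write the key of the start on every page.

Each page has the same length $b=\mathrm{poly}(K,\log W,1/\theta,s)$. Without a key, a reader is unlikely to collect all the shares of a record. With keys, it still cannot open many vertices before it has read nearly every page.

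**Theorem 7** *(a) A reader can carry out any exploration by reading one initial page and at most $\kappa$ pages per opening. On opening the goal, it learns $y$.*

*(b) Suppose no explorer with $W$ openings reaches the goal with probability above $\omega$. If $y$ is a fair bit, a reader limited to $(1-\theta)W$ pages guesses $y$ with probability at most $1/2+\omega+2^{1-s}$.*

### 4.3 From Pages to Attributes

It remains to make each page useless until almost all of it has been paid for. Let $q$ be the least prime with $q\ge2b/\theta$, and put
$$\zeta=2^{-s}/W,\qquad w=\left\lceil(2q/\theta)\ln(2q^b/\zeta)\right\rceil,\qquad B=qw.$$
Let $\xi_1,\dots,\xi_B$ list each element of $\mathbb F_q$ exactly $w$ times. For $R\in\{0,1\}^B$, define
$$\Phi(R)=\sum_{i=1}^B R_i\,(1,\xi_i,\dots,\xi_i^{b-1})\in\mathbb F_q^b.$$

A page $\mu\in\{0,1\}^b\subseteq\mathbb F_q^b$ is represented by a *body* and a *header*. The body is an independent uniform string $R\in\{0,1\}^B$. The header is $\mu+\Phi(R)$, written in binary.

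The instance consists of all bodies and headers, followed by one last attribute that makes the total parity equal to $y$. Thus
$$n=W(B+b\lceil\log_2q\rceil)+1,$$
and any page can be recovered with at most $n/W$ tests.

**Theorem 8** *For every $(1-\eta)n$-test classifier there is a reader, limited to $(1-\theta)W$ pages, whose output is within total variation distance $2^{-s}$ of the classifier's output. This holds for every content of the pages and either value of $y$. The reader is not given $y$.*

### 4.4 The Main Result

Composing the three stages gives the embedding.

**Theorem 9** *From $\Gamma,W,\eta,s$ as above, a deterministic algorithm constructs, in time $\mathrm{poly}(|\Gamma|,W,1/\eta,s)$, a sampler for a distribution on $\{0,1\}^n$. Here $W\le n\le kW$ for some $k=\mathrm{poly}(|\Gamma|,\log W,1/\eta,s)$, and:*

*(a) If $\Gamma$ has a perfect strategy, there is a perfect $k$-test classifier. If the strategy is a fixed string of moves, this classifier is a $k$-program.*

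*(b) Every $(1-\eta)n$-test classifier is correct with probability at most $1/2+\mathrm{val}_W(\Gamma)+2^{-s}$.*

Applying it to the tasks of Proposition 4 gives our main theorem.

**Theorem 10** *There are a constant $c$ and a deterministic algorithm with the following property. The input is a closed quantified Boolean formula $\Psi$ of length $N$, a power of two $W\ge2$, and an integer $1/\eta\ge2$. Put $k=(N\log_2W/\eta)^c$. In time $\mathrm{poly}(N,W,1/\eta)$, the algorithm outputs a sampler with $n$ attributes, $W\le n\le kW$, such that:*

*(a) If $\Psi$ is true, there is a perfect $k$-test classifier. If $\Psi$ is also existential, this classifier is a $k$-program.*

*(b) If $\Psi$ is false, every $(1-\eta)n$-test classifier is correct with probability at most $1/2+2^{-N}$.*

The number of attributes can be made as large as we like by increasing $W$, while $k$ grows only polylogarithmically in $W$.

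## 5 Consequences

Fix a constant $\eta\in(0,1/2)$. We use Theorem 10 with a constant parameter $\eta'\le\eta/3$, and with $W$ of order $N^C$ for a large constant $C$. For large $N$, we then have $k\le n^\eta$ and $n=\mathrm{poly}(N)$. In particular, $2^{-N}$ is negligible as a function of $n$. Proposition 2 gives
$$\Psi\text{ false}\quad\Longrightarrow\quad EC_P(\alpha)\ge(1-\eta/2)n\ \text{ for every classifier }\alpha.\tag{4}$$

### 5.1 Optimizing with a Known Distribution

The "learn then optimize" approach of [GGR02] first finds the concept and the distribution, and then plans the tests. Its second phase is intractable even if the first succeeds perfectly.

**Corollary 11** *Given a sampler, it is PSPACE-complete to distinguish the following cases:*

- *some perfect classifier makes at most $n^\eta$ tests;*
- *every classifier has expected cost at least $(1-\eta)n$.*

*Hardness persists if, in the second case, every $(1-\eta)n$-test classifier has negligible advantage over guessing.*

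**Proof:** Hardness follows from Theorem 10 and (4). For membership, evaluate the dynamic-programming recurrence over partial instances depth first. It has depth $n$, and each probability is obtained by counting inputs to the sampler. This takes polynomial space. ∎

### 5.2 Learning and Representing a Classifier

There are fewer than $2^{n^\eta+1}$ programs of length at most $n^\eta$. Polynomially many training instances therefore suffice to identify a nearly optimal one. Computation is the obstacle, and a more liberal output language does not remove it.

**Corollary 12** *Suppose a polynomial-time learner has the following guarantee: whenever a perfect $n^\eta$-program exists, it outputs with probability $2/3$ a polynomial-time classifier of expected cost at most $(1-\eta)n$. Then NP = RP. This holds even if the learner is given the sampler, and may take time polynomial in its size.*

*The same conclusion follows if the learner need only output a $(1-\eta)n$-test classifier with inverse-polynomial advantage over guessing.*

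**Proof:** Given a satisfiability instance, construct the sampler and run the learner, imposing its time bounds on it and on its output. Estimate the cost of the output on fresh instances. Costs lie in $[0,3n]$, so $O(1/\eta^2)$ instances distinguish the promised cost from (4) with high probability. Hence NP ⊆ BPP, which implies NP = RP. For the second assertion, estimate the accuracy instead. ∎

If satisfiability has no randomized $2^{O(N^\delta)}$-time algorithm for some $\delta>0$, we may take $W=2^{\lceil N^\delta\rceil}$. The same proof then rules out learning even when a perfect $\mathrm{polylog}(n)$-program exists.

Unlimited training time is no general remedy, because a useful efficient classifier may not exist at all.

**Corollary 13** *Suppose that every sampler admitting a perfect $n^\eta$-test classifier also admits a classifier of cost at most $(1-\eta)n$ whose decisions are computed by a circuit of size polynomial in that of the sampler. Then PSPACE = MA.*

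**Proof:** To show that $\Psi$ is true, Merlin sends this circuit and Arthur estimates its cost by sampling. Soundness is (4). ∎

### 5.3 Conjunctions and a Bounded Expected Number of Tests

Conjunctions are learnable to near-optimal cost under product distributions [GGR02, Theorem 11]. Under general distributions they are almost as hard as the problem above. This holds even if the optimal classifier belongs to $\mathcal A^{\approx1+\gamma}$, the class of classifiers that average at most $1+\gamma$ tests.

**Corollary 14** *Fix $\gamma\in(0,1)$. For a known monotone conjunction and a given sampler, it is PSPACE-hard to distinguish the following cases:*

- *some perfect classifier averages at most $1+\gamma$ tests;*
- *every classifier has expected cost at least $2n^{1-\eta}$.*

*In the first case, polynomial-size classifiers of cost at most $n^{1-\eta}$ need not exist, unless PSPACE = MA. Even when the perfect classifier is an $n^\eta$-program, no polynomial-time learner achieves cost $n^{1-\eta}$, unless NP = RP.*

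**Proof:** Start with an instance $x$ from Theorem 10, with $n_0$ attributes and label $y$. Let $m$ be the least power of two with $m\ge n_0$. Append attributes $u_1,\dots,u_m$, which are all $1$ if $y=1$, and otherwise have a single zero in a uniform position. Append also an independent flag that is $1$ with probability $\lambda$, where $\lambda$ is a power of $1/2$ in $(\gamma/2k,\gamma/k]$. The concept is the conjunction of the flag and all the $u_i$. There are $n\le3n_0$ attributes.

If $\Psi$ is true, test the flag, and run the perfect classifier on $x$ only if the flag is $1$. This averages at most $1+\gamma$ tests.

If $\Psi$ is false, condition on the flag being $1$ and consider an $(n_0/4)$-test classifier. Answering all its tests of $u$ with $1$ changes its behavior with probability at most $1/8$. Its accuracy is therefore at most $1/2+1/8+2^{-N}\le3/4$. So an arbitrary classifier errs or exceeds $n_0/4$ tests with conditional probability at least $1/4$. Its overall cost is at least
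$$\lambda n_0/16\ge\gamma n_0/(32k),$$
which exceeds $2n^{1-\eta}$ when $C$ and $N$ are large enough.

The remaining assertions follow by estimating costs on polynomially many instances, as in Corollaries 12 and 13. ∎

Section 5.3 of [GGR02] asks whether the learner's running time is the only difficulty when the expected number of tests is bounded. Unless PSPACE = MA, it is not, even for conjunctions and efficiently samplable distributions.

### 5.4 Can the Gap Be Widened?

The polynomial dependence of $k$ on $1/\eta$ cannot be removed.

**Proposition 15** *Suppose $k\lceil\eta n\rceil\le n/10$, where $\eta$ may now depend on $n$. Consider distinguishing samplers with a perfect $k$-test classifier from samplers on which no $(1-\eta)n$-test classifier has accuracy above $0.55$. This problem is in AM ∩ coAM, so it is not NP-hard unless the polynomial hierarchy collapses.*

**Proof:** Erase a uniform set of $\lceil\eta n\rceil$ attributes of $x$, obtaining $x^*$. Compare the distributions of $(x^*,\varphi(x))$ and $(x^*,1-\varphi(x))$, both samplable up to negligible error. In the first case, the perfect classifier avoids the erased attributes with probability at least $0.9$, so their distance is at least $0.9$. In the second case it is at most $2(0.55)-1=0.1$. This is an instance of Statistical Difference, which lies in AM ∩ coAM [SV03]. ∎

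Also, the dynamic program of [GGR02] handles $k$-test classifiers in time $n^{O(k)}$. Thus $n^\eta$ cannot be replaced by $n^{o(1)}$ in Corollary 11 unless PSPACE has randomized subexponential-time algorithms.

### 5.5 Summary

Table 1 collects the results. Recall that cost $n$ is always trivially attainable.

| Task | Promised perfect classifier | Cost that cannot be guaranteed | Unless |
|---|---|---|---|
| Certifying a cost bound in polynomial time | $n^\eta$ tests | $(1-\eta)n$ | P = PSPACE |
| Learning | $n^\eta$-program | $(1-\eta)n$ | NP = RP |
| Representing by small circuits | $n^\eta$ tests | $(1-\eta)n$ | PSPACE = MA |
| Learning, for a conjunction | $n^\eta$-program averaging $1+\gamma$ tests | $n^{1-\eta}$ | NP = RP |

Table 1: Limits on approximating active classifiers

## 6 Related Work

**Hardness of choosing tests:** Theorems 5 and 15 of [GGR02] give NP-hardness of exact or nearly exact optimization. Krause and Guestrin [KG09] prove hardness of optimal observation plans in graphical models. Golovin and Krause [GK11] obtain a near-linear approximation barrier for general adaptive optimization by hiding a reward behind a hard puzzle. Their bound concerns a policy's ability to solve that puzzle. Ours concerns whether any good policy exists, on instances that can be generated efficiently with their labels.

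Koch, Strassle and Tan [KST23] also work with a given sampler. They prove hardness of distinguishing depth-$d$ decision trees from functions far from every tree of depth $\Omega(d\log d)$. Hirahara [Hir22] uses secret sharing to prove NP-hardness of learning programs, with a size gap of $n^{1/(\log\log n)^{O(1)}}$.

Hardness results for sparse solutions of binary linear systems also transfer to test selection through secret sharing. That route cannot reach $(1-\eta)n$ tests: if a system has a solution of weight $k$, a random solution has expected weight at most $(n+k)/2$.

**Witness encryption:** Our sampler hides a label so that a proof of $\Psi$ reveals it. It is thus a form of witness encryption [GGSW13] against readers who make few queries. The closest earlier work is by Huang, Ilango and Ren [HIR23]. They construct witness encryption unconditionally relative to an oracle, and write out the oracle's table in a reduction to minimum oracle circuit size. The idea of deriving hardness from such a table is theirs. Read as a result about classifiers, their construction gives NP-hardness against a number of tests that is a fixed fractional power of $n$. Theorem 10 reaches $(1-\eta)n$ tests and covers PSPACE. Goldberg and Kabanets [GK25] establish further connections between witness encryption and NP-hardness of learning.

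**Ingredients:** Passing keys through a monotone circuit follows Yao's secret-sharing scheme, described in [VNS+03]. Hiding shares at secret locations is related to Maurer's randomized cipher [Mau92] and to the locking schemes of [KPT97]. Section 4.3 is an adaptively secure all-or-nothing transform in the sense of [DSS01], built from a vector form of the modular-sum extractor of [KZ07]. Proposition 4 is the usual passage from round-by-round soundness [CCH+19] to soundness under state restoration [BCS16]. Maurer and Tessaro [MT07] overcome a similar square-root barrier for public random functions. The main new ingredients here are the filters and random routing of Section 4.1, and their combination with the pages of Section 4.2.

**Episodic planning:** PSPACE-hardness of planning under uncertainty, including approximate planning, is classical [PT87, CFLS97]. In those models the environment controls the order of moves. Active classification is much more restricted, since actions never change the instance and every test is always permitted. Theorem 9 shows that the order of moves can nevertheless be enforced by correlations alone.

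**Positive results:** Conjunctions have constant-factor approximations when only their own attributes may be tested [FLT04, KKM05]. Corollary 14 shows what happens when correlated side information is also for sale. Under the uniform distribution, Blanc, Lange and Tan [BLT21] give strategies for arbitrary functions, with overhead controlled by total influence.

## 7 Conclusions and Future Work

For general samplable distributions, no efficient method can guarantee a constant-fraction saving over testing everything, even when almost the entire cost could be saved. Knowing the concept, knowing the distribution and allowing arbitrary efficient representations do not change this. Approximation guarantees must therefore restrict the distribution or the class of classifiers used for comparison.

Our distributions have deliberately intricate correlations. It would be useful to know how much of the gap survives for Bayesian networks of small treewidth. A second question is quantitative. Proposition 15 shows that the good classifier must be allowed $\Omega(1/\eta)$ tests, while our construction uses a larger power of $1/\eta$.

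## A Proofs

Theorem 6 uses the following two lemmas.

**Lemma 16** *Consider a room containing the filter $F_f$.*

*(a) If the entries $E(\sigma)$ are open and $f(\sigma)=1$, the output of $F_f$ can be opened by further openings within the room.*

*(b) If all open entries lie in $E(X)$, where $|X|\le L$, and the output of $F_f$ is open, then $f(\sigma)=1$ for some $\sigma\in X$.*

**Proof:** (a) All coin vertices $(a',h_{a'}(\sigma))$ are available, and we open them. For each $a$, the circuit $C_{a,h_a(\sigma)}$ now has every true literal of $\sigma$ and every coin literal that it needs. Its output can therefore be opened. This supplies every conjunct of (3).

(b) Evaluate the filter as a monotone circuit, setting to $1$ exactly the entries $E(X)$ and the true coin literals. By induction on the order of opening, every opened gate evaluates to $1$.

By (1), choose $a$ such that $h_a$ is injective on $X$. By (3), some $C_{a,u}$ evaluates to $1$. If no member of $X$ had fingerprint $u$, its final conjunction would make this circuit evaluate to $0$. So exactly one $\sigma\in X$ has $h_a(\sigma)=u$. The circuit receives precisely the literals of that $\sigma$, and hence computes $f(\sigma)$. ∎

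**Lemma 17** *For any $W$-search, the probability of visiting more than $L$ histories with the same length and address is at most $2^{-s}$.*

**Proof:** Fix a length $j$ and an address $v$, and recall that $d\le\ell$. If the first $j$ positions include fewer than $d$ chance positions, they include only one move by the player. At most two histories of length $j$ can then be visited.

Otherwise, let $i+1$ be the earliest of the last $d$ chance positions up to $j$. Positions $i+1,\dots,j$ include at most one move by the player. Indeed, two such moves would enclose $\ell$ chance positions besides position $i+1$. Each history $\sigma$ of length $i$ therefore has at most two descendants of length $j$. Each descendant has a uniform address, determined by the values of $\rho$ on $\sigma$ and its extensions.

Let $I_t$ indicate that the $t$-th visited history of length $i$ exists and has a descendant of length $j$ with address $v$. Condition on the search's own randomness, on $\rho$ at all lengths below $i$, and on $\rho$ at the first $t-1$ such histories and all their extensions. These data determine $I_1,\dots,I_{t-1}$ and the identity of the $t$-th history. The values of $\rho$ at that history and its extensions remain independent and fair. So the conditional probability of $I_t=1$ is at most $2/2^d=1/(2W)$.

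More than $L$ visits at $(j,v)$ require at least $L/2$ of the indicators to be $1$. This has probability at most
$$\binom W{L/2}(2W)^{-L/2}\le2^{-L/2}\le\frac{2^{-s}}{4WH}.$$
There are $4WH$ pairs $(j,v)$. ∎

**Proof of Theorem 6:** There are $4WH$ rooms. Each has $O(p^2H)$ filters, and each filter has $p^2$ circuits of size $\mathrm{poly}(|\Gamma|,p)$. Edges from a room go only within it, to at most two following rooms, or to the goal. This gives the bounds on size and out-degree.

(a) Follow the strategy, keeping the entries $E(\sigma)$ open in room $(|\sigma|,v(\sigma))$ for the current history $\sigma$. Obtain the next history $\tau$ from the strategy or from (2). Lemma 16(a) allows us to open $E(\tau)$ in the next room. The final history wins, so the same lemma lets us reach the goal. Only $H$ rooms are entered.

(b) Given an explorer with at most $W$ openings, we construct a $W$-search that simulates it. Let $X_{j,v}$ be the set of visited histories with length $j$ and address $v$. The search assigns the coins of the maze as they are needed, and maintains three invariants in every room:

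1. $|X_{j,v}|\le L$.
2. Every open entry lies in $E(X_{j,v})$.
3. If the room has coins, those assigned so far are exactly the $c_{a,h_a(\sigma)}$ with $a\in\mathbb F_p$ and $\sigma\in X_{j,v}$. For each such $\sigma$, (2) agrees with the bit $\rho(\sigma)$ shown to the search.

Suppose the explorer opens an entry $e\notin E(X_{j,v})$. If $j>1$, this entry is fed by an open filter in a preceding room. By Lemma 16(b), some visited history has a successor $\tau$ with length $j$, address $v$ and $e\in E(\tau)$. Unassigned coins may be filled in arbitrarily when applying that lemma, since by invariant 3 they do not affect the successors of visited histories. If $j=1$, one of the histories $0,1$ serves as $\tau$.

The search visits $\tau$. If this makes $|X_{j,v}|>L$, it halts. Otherwise, if chance moves next, it learns $\rho(\tau)$. It then assigns the unassigned coins among the $c_{a,h_a(\tau)}$ uniformly, subject to (2).

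At least one of these coins is unassigned, since by (1) some $h_a$ separates $\tau$ from all other members of $X_{j,v}$. As $\rho(\tau)$ is a fresh fair bit, the newly assigned coins are independent and fair. The coins thus have exactly their proper distribution.

If the explorer opens a coin vertex $(a,u)$, then some entry $(a,u,1,z)$ is open. By invariants 2 and 3, the coin is already assigned, and the search shows it. Other openings require no action.

The simulation is exact until the search halts. It visits at most $W$ histories, because the empty history is charged to the start and each other history to an entry. If the explorer opens the goal before the search halts, Lemma 16(b) shows that a winning history has been visited. That has probability at most $\mathrm{val}_W(\Gamma)$. By Lemma 17, the search halts with probability at most $2^{-s}$. ∎

**Proof of Theorem 7:** (a) Any page supplies the key of the start. The key of any other available vertex is a token in an opened record, or the XOR of such tokens. A key locates the $\kappa$ shares, and these give the record.

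(b) Assume that the reader never repeats a page. Call a vertex *exposed* when all $\kappa$ of its cells lie on requested pages.

We define an ideal process, which answers the reader by acting as an explorer and never uses $y$. It draws the permutations in advance, but looks at the key of a vertex only once that vertex is available. Let $A$ be the set of available vertices, including those already opened. Initially $A$ contains only the start. On each page request, the process does the following.

1. Let $O'$ be the set of unopened vertices in $A$ that are now exposed. Stop if opening them would bring the total above $W$. Otherwise open them, and stop if the goal is among them.
2. Add the newly available vertices to $A$ and look at their keys. Stop if one of these vertices is already exposed.
3. Generate tokens for the live edges leaving $O'$. A token into an OR vertex is its key. Tokens into an AND vertex are uniform, except that the last of all its incoming tokens makes their XOR equal to its key. Each key used here belongs to a vertex of $A$. This determines the records of $O'$.
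4. Fill the cells of the requested page with uniform strings, with one exception for each $g\in O'$. One cell of $g$ on this page is set so that its shares XOR to its record. Return these cells and the key of the start.

The cell needed in step 4 exists because $g$ has only just become exposed. Consider three events:

- $\mathcal B_1$: some request exposes a vertex that was outside $A$ before that request;
- $\mathcal B_2$: more than $W$ vertices become exposed;
- $\mathcal B_3$: the process opens the goal.

Every stop implies one of these events.

For either value of $y$, the real encoding and the ideal process can be coupled to agree until one of the events occurs. To see this, fix the permutations and coins. Before any of the events, the exposed vertices are exactly the opened ones, and the goal is not among them. In the real encoding, any proper subset of a record's shares is uniform and independent of all records and of the other records' shares. The last share is determined by the record. In the same way, any proper subset of the tokens entering an AND vertex is uniform, and the last is determined by its key. These are exactly the conditional distributions used in steps 3 and 4.

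We now bound the three events in the ideal process.

For $\mathcal B_1$, condition on the process up to and including the reader's choice of a page. At most $W$ vertices have been opened, so
$$|A|\le1+KW\le\theta G/2.$$
Only the keys of vertices in $A$ have been inspected. For $g\notin A$, the values $\pi_t(g)$ are therefore independent across $t$, each uniform outside $\pi_t(A)$. At least $\theta G-|A|\ge\theta G/2$ of the possible values lie on unrequested pages. Thus $g$ is exposed with probability at most $(1-\theta/2)^\kappa$. Summing over requests and vertices gives
$$\Pr[\mathcal B_1]\le WG\,e^{-\theta\kappa/2}\le2^{-s}.$$

For $\mathcal B_2$, fix a set of at most $(1-\theta)W$ pages and a set of $W$ vertices. A uniform permutation sends all these vertices to these pages with probability at most $(1-\theta)^W$. A union bound over both sets gives
$$\Pr[\mathcal B_2]\le2^WG^W(1-\theta)^{\kappa W}\le(2Ge^{-\theta\kappa})^W\le2^{-s}.$$

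Finally, the ideal process is a legal explorer with at most $W$ openings, so $\Pr[\mathcal B_3]\le\omega$.

In the ideal process, let the reader's guess be $0$ after a stop. The guess is independent of $y$, and so is correct with probability $1/2$. The coupling now gives the stated bound. ∎

Theorem 8 uses the following lemma.

**Lemma 18** *Let at least $\theta B$ bits of $R$ be independent and fair, and let the rest be fixed. Then the pair $(\Phi(R),\bigoplus_iR_i)$ takes each value in $\mathbb F_q^b\times\{0,1\}$ with probability at least $(1-\zeta)/(2q^b)$.*

**Proof:** The characters of this group are indexed by a polynomial $g$ over $\mathbb F_q$ of degree below $b$ and a bit $z$. The expectation of such a character has absolute value
$$\prod_{i\text{ free}}\frac{\left|1+(-1)^z\exp\!\big(2\pi\sqrt{-1}\,g(\xi_i)/q\big)\right|}{2}.$$
If $g=0$ and $z=1$, this is zero.

If $g\ne0$, at most $bw\le\theta B/2$ indices have $g(\xi_i)=0$. At every other index, the second summand is a $2q$-th root of unity different from $1$, because $q$ is odd. The corresponding factor is at most $\cos(\pi/2q)\le e^{-1/q^2}$. Hence the product is at most
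$$e^{-\theta B/(2q^2)}=e^{-\theta w/(2q)}\le\frac{\zeta}{2q^b}.$$
Fourier inversion over the $2q^b$ characters gives the result. ∎

**Proof of Theorem 8:** Give the classifier every header and the last attribute for free. Say that a page is *broken* by the test that first brings the number of tested bits in its body above $(1-\theta)B$. At that moment, reveal the rest of the body as well. The classifier ignores this extra information, which serves only to simplify the transcript.

The choice of $w$ ensures that $b\lceil\log_2q\rceil\le\theta B$, so $n\le(1+2\theta)WB$. The number of broken pages is therefore at most
$$\frac{(1-4\theta)(1+2\theta)WB}{(1-\theta)B}\le(1-\theta)W.$$

The reader simulates the classifier as follows. It supplies independent uniform headers $\chi_u\in\mathbb F_q^b$ and a fair last attribute. It answers tests of unbroken bodies with fair bits. When a test is about to break page $u$, it reads that page's content $\mu_u$. It then completes the body uniformly, subject to the earlier answers and to $\Phi(R)=\chi_u-\mu_u$. Lemma 18 shows that this is possible. Only broken pages are read.

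Fix the contents of the pages, the label, and the classifier's randomness. Consider a complete transcript that the simulation can produce. Its simulated probability is $1/2$ times a product of one factor per page:

- An unbroken page with $t_u$ tested body bits contributes $q^{-b}2^{-t_u}$.
- A broken page contributes $q^{-b}2^{-B}/\lambda_u$. Here $\lambda_u$ is the probability that $\Phi(R)=\chi_u-\mu_u$ for a uniform body, given the answers before the break. By Lemma 18, $\lambda_u\ge(1-\zeta)q^{-b}$, so this factor is at most $2^{-B}/(1-\zeta)$.

Now compute the probability of the same transcript in the real instance, where the bodies are independent.

- A broken page agrees with the transcript with probability $2^{-B}$, since its body determines its header.
- An unbroken page agrees with probability at least $(1-\zeta)q^{-b}2^{-t_u}$, by Lemma 18.
- At least one page is unbroken, and we treat one such page last. Given all the other bodies and the headers in the transcript, the last attribute prescribes the parity of this page's body. By Lemma 18, the page agrees with the transcript and has the prescribed parity with probability at least $\frac12(1-\zeta)q^{-b}2^{-t_u}$.

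Every transcript thus has real probability at least $(1-\zeta)^W$ times its simulated probability. The total variation distance is at most $W\zeta=2^{-s}$. ∎

**Proof of Theorem 9:** Draw a fair label $y$ and apply the three stages, with $s+3$ in place of $s$. The parity of the resulting instance is $y$. The quantities $K,\kappa,b,B$ are all $\mathrm{poly}(|\Gamma|,\log W,1/\eta,s)$, which gives the bounds on $n$ and on the construction time.

All random choices except the permutations are strings of fair bits. Generate the permutations by rejection sampling with polynomially many attempts, using the identity permutations on failure. This changes the distribution by at most $2^{-s-3}$, and every output is still a valid encoding.

(a) Run the explorer of Theorem 6(a) through the reader of Theorem 7(a), recovering each page from its body and header. This always finds $y$, and takes at most $(1+\kappa K)n/W$ tests. The classifier needs only the descriptions of the $H$ rooms that it enters. Each can be computed from $\Gamma$, the parameters and the room's index in time $\mathrm{poly}(|\Gamma|,\log W,s)$. For a fixed string of moves, both the length and the running time of the program are therefore $\mathrm{poly}(|\Gamma|,\log W,1/\eta,s)$.

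(b) Combine Theorems 6(b), 7(b) and 8 with the sampling error. The accuracy is at most
$$\frac12+\mathrm{val}_W(\Gamma)+(1+2+1+1)\,2^{-s-3}\le\frac12+\mathrm{val}_W(\Gamma)+2^{-s}.\qquad ∎$$

**Proof of Theorem 10:** Apply Proposition 4 and then Theorem 9, both with $s=N+1$. The task has size $\mathrm{poly}(N,\log W)$, so the bound $k$ of Theorem 9 is at most $(N\log_2W/\eta)^c$ for an absolute constant $c$. If $\Psi$ is true, Theorem 9(a) applies. If it is false, Theorem 9(b) bounds the accuracy by $1/2+2\cdot2^{-N-1}=1/2+2^{-N}$. ∎
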